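# Finite-Memory LQG Control: The Exact Memory–Performance Curve at High Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal controller of a linear-quadratic-Gaussian (LQG) system stores a real-valued Kalman estimate. We ask how much performance is lost when $n$ independent copies of a scalar plant share one controller with $nR$ bits of memory. This is an infinite-horizon problem of Witsenhausen's type, because the controller can signal to its future self through the plant. We solve it exactly, as $n\to\infty$, for every $R$ above a threshold that depends only on the plant and the cost. The optimal loss is the value of an explicit optimization with three free parameters. The lower bound holds for every $n$ and for all nonlinear, time-varying, randomized controllers. The matching controller steers the predicted state toward the codeword it is about to store, and acting greedily on the belief instead can cost an arbitrarily large factor. For Kalman filtering the curve has a closed form, which holds at every rate when the source mixes quickly enough.

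## 1 Introduction

A controller for a partially observable Markov decision process (POMDP) must carry information from one step to the next. Kutay, Eryilmaz and Shroff [1] study the smallest loss of a controller that can carry only $B$ bits. They give a converse based on Fano's inequality and a quantization design, RECAP. They close by asking for the full rate–distortion curve of a given POMDP, and for how well constructions can match the converse.

We take up both questions for the basic continuous POMDP, the LQG system, in Shannon's setting where many copies share the budget. Three effects separate this problem from ordinary source coding. The controller compresses its own earlier compressions, so it shapes its own source. The next observation is side information about what it stored. Finally, its actions can write information into the plant. We account for all three exactly.

**Related Work.** Rate–cost theory for control [2, 3], including recent extensions [4, 5], limits a communication link and leaves memory unrestricted. Fox and Tishby [6] charge LQG memory by mutual information rather than by its number of states.

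A hard memory budget creates the nonclassical information pattern of Witsenhausen's counterexample [7]. The closest result is due to Grover and Sahai [8]. They treat a two-stage problem with a rate-limited link, interpret the link as finite memory, and determine the many-copy cost within a constant factor.

Repeated compression without control is the cascade problem of Cuff, Su and El Gamal [9]. For sums of independent Gaussians, Yang, Grover and Kar [10] obtain rate bounds that differ by $O(\sqrt D)$ at distortion $D$. We borrow two of their ideas: errors accumulate orthogonally, and Gaussian smoothing converts mean-square distance into relative entropy. Our model adds side information and feedback, and our bounds coincide.

Optimal transport has been applied to Witsenhausen's problem in [11] and to multiterminal converses in [12]. Bounding the entropy of a conditional mean through its Jacobian appears in [13]. Our construction adapts Wyner–Ziv coding [14], hybrid coding [15], and the state-steering strategies of [8, 16]. The main new ingredient is the converse.

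**Contributions.**

1. **An exact converse.** Every finite-state controller with small loss is dominated, in both rate and loss, by a stationary Gaussian design (Theorem 1).
2. **A matching design.** Every Gaussian design is attainable (Theorem 2). This determines the curve above a finite rate (Theorem 3).
3. **Consequences for existing methods.** Greedy action selection can lose an unbounded factor (Corollary 1). Converses that treat memory as an arbitrary summary of the history can miss an unbounded number of bits per plant, and the threshold in Theorem 3 cannot be removed in general (Corollary 2).

*Notation.* We write $|\cdot|$ for the Euclidean norm, $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, $\mathcal W$ for the quadratic Wasserstein distance, and $\mathcal N_v$ for the law $N(0,vI_n)$.

## 2 Control of LQG Systems under Finite-Memory Constraints

We stack $n$ independent copies of a scalar plant:
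$$S_{t+1}=aS_t+A_t+W_t,\qquad Y_t=S_t+W'_t .$$
The noises are independent, white and Gaussian, with positive variances. We take $a>0$, since alternating signs reduces $a<0$ to this case. The plant may be unstable. The initial state is centered Gaussian with the steady-state prediction variance of the Kalman filter.

In the *control problem*, the stage cost is $|S_t|^2+r|A_t|^2$ with $r>0$. In the *filtering problem*, $a<1$, the action does not enter the plant, and the stage cost is $|A_t-S_t|^2$. We measure cost per plant and per step, in the vanishing-discount limit.

Choose units so that the Kalman innovations $\nu_t$ have unit variance. Let $X_t$ and $\xi_t$ be the full-history means of $S_t$ before and after observing $Y_t$, and let $K\in(0,1)$ be the Kalman gain. With a rescaled action $U_t$, both problems take the form
$$Y_t=X_t+\nu_t,\qquad \xi_t=X_t+K\nu_t,\qquad X_{t+1}=a\xi_t-gU_t,\qquad X_0=0. \tag{1}$$
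Here $g>0$ is the optimal feedback gain for control, and $g=0$ for filtering. Put
$$\lambda=a-g,\qquad \kappa=1-K,\qquad F=a\kappa,\qquad \sigma=1-F^2 .$$
All four numbers lie in $(0,1)$. The cost in excess of the full-history optimum is a fixed positive multiple of the *loss*
$$\limsup_{\gamma\uparrow1}\ \frac{1-\gamma}{n}\sum_{t\ge0}\gamma^t\,\mathbb E|U_t-\xi_t|^2 . \tag{2}$$
Appendix A recalls this reduction.

**Definition 1 (Finite-state controllers).** A controller of rate $R$ has a memory $Z_t$ with at most $2^{nR}$ values, a constant $Z_0$, and measurable maps
$$(U_t,Z_{t+1})=f_t(Z_t,Y_t,\Omega),$$
where $\Omega$ is an independent random seed. We write $D_n(R)$ for the infimum of the loss over these controllers.

This class contains the controllers of [1] with $B=nR$. The current observation and the clock are free.

**Definition 2 (Gaussian designs).** A design consists of numbers $v,d>0$, $\rho\ge0$ and $k_1,k_2\in\mathbb R$ such that, with
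$$\alpha=\lambda-gk_1,\qquad \beta=\lambda-gk_2,\qquad P=\frac{\kappa^2\rho}{1+\rho},$$
we have
$$\rho=\beta^2d+a^2P,\qquad v+d+P=\alpha^2v+\rho+K^2. \tag{3}$$
Its loss is $P+k_1^2v+k_2^2d$, and its rate is
$$\frac12\log_2\frac{v+d}{d}-\frac12\log_2\frac{1+\rho+\alpha^2v}{1+\rho}. \tag{4}$$
Let $D_{\rm G}(R)$ be the infimum of the loss over designs of rate at most $R$.

In a design, the controller's estimate splits into a stored part of variance $v$ and a discarded part of variance $d$. The numbers $k_1,k_2$ adjust the action on these two parts. The numbers $\rho$ and $P$ are the controller's errors relative to $X_t$ and $\xi_t$.

## 3 Memory-Performance Lower Bounds via Transport Witnesses

To follow errors across time, we examine the memory together with a summary of all future observations. Define
$$\zeta_t=\sigma\sum_{j\ge0}F^j\nu_{t+1+j},\qquad L_t=X_{t+1}+\zeta_t .$$
The *look-ahead* $L_t$ is used only in the analysis. For a fixed seed, set
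$$\mathcal F_t=(Z_t,Y_t),\qquad \mathcal H_t=(Z_t,Y_t,L_t),\qquad \mathcal G_t=(Z_{t+1},L_t),\qquad \hat\xi_t=\mathbb E[\xi_t\mid\mathcal F_t].$$
Passing from $\mathcal H_t$ to $\mathcal G_t$ is one act of forgetting.

**Definition 3 (Transport witness).** The witness $G_t$ is the image of $\hat\xi_t$ under the optimal quadratic transport map from the conditional law of $\hat\xi_t$ given $\mathcal G_t$ to $\mathcal N_1$.

Thus $G_t$ is a standard Gaussian function of $\mathcal H_t$ that is independent of $\mathcal G_t$. A small memory forces it to be correlated with $\hat\xi_t$, while a small loss limits that correlation.

**Theorem 1 (Transport witness lower bound).** There is $\varepsilon_0>0$, depending only on $(a,K,g)$, with the following property. For every $n\ge1$ and every controller with loss at most $\varepsilon_0$, there is a Gaussian design whose rate and loss are no larger than those of the controller. Consequently, for all $n$ and $R$,
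$$D_n(R)\ge\min\{D_{\rm G}(R),\varepsilon_0\}.$$

*Proof.* See Appendix B.

**Interpretation of Theorem 1.** The proof assigns to a controller of loss at most $\varepsilon$ a number $\eta$, which measures its departure from a Gaussian design. It then compares two effects.

- *Cost of departing.* At fixed second moments, the departure raises the required rate by at least $c\eta^2/\varepsilon$.
- *Benefit of departing.* A non-Gaussian estimate may be easier to compress, and a nonlinear decoder may use later observations better. These effects save at most $C\eta^2$ and $C\eta^2/\sqrt\varepsilon$, respectively.

Every term is quadratic in $\eta$. For small $\varepsilon$, the cost therefore dominates with no remainder.

## 4 Steered Recompression: A Design That Meets the Lower Bound

Fix a design, and put $s=v+d$ and $b=K+P/\kappa$. One control cycle has four steps.

1. **Decoding.** Recover the previous codeword $V_{t-1}$ from $(Z_t,Y_t)$, and set $M_t=\alpha V_{t-1}$.
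2. **Correction.** Form the estimate $\tilde\xi_t=M_t+b(Y_t-M_t)$.
3. **Recompression.** Select a codeword $V_t$ distributed as $(v/s)\tilde\xi_t$ plus independent $\mathcal N_{vd/s}$ noise. Store its bin index as $Z_{t+1}$.
4. **Steering.** Apply $U_t=\tilde\xi_t+k_1V_t+k_2(\tilde\xi_t-V_t)$.

By (1), this gives
$$X_{t+1}=\alpha V_t+\beta(\tilde\xi_t-V_t)+a(\xi_t-\tilde\xi_t). \tag{5}$$
As in RECAP, the memory represents a prediction. Unlike RECAP, the controller compresses before it acts. It can then cancel part of the quantization error in the plant while it still knows that error.

**Theorem 2 (Performance of steered recompression).** For every $R>0$,
$$\limsup_{n\to\infty}D_n(R)\le D_{\rm G}(R).$$
Deterministic controllers suffice.

*Proof.* See Appendix C.

**Theorem 3 (Exact memory–performance curve).** There is a finite $R_0$, depending only on $(a,K,g)$, such that for all $R\ge R_0$,
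$$\inf_nD_n(R)=\lim_{n\to\infty}D_n(R)=D_{\rm G}(R).$$

*Proof.* Appendix D shows directly from Definition 2 that $D_{\rm G}(R)\to0$. Choose $R_0>0$ with $D_{\rm G}(R_0)\le\varepsilon_0$, and combine Theorems 1 and 2. ∎

## 5 Consequences

Call a controller *certainty equivalent* if $U_t=\hat\xi_t$. Such a controller acts greedily on its own posterior, using the action values of the unconstrained problem. This is the principle behind the action step of RECAP.

**Corollary 1 (The price of greedy actions).** As $R\to\infty$,
$$D_{\rm G}(R)=(1+o(1))\,\frac{\kappa^2\lambda^2}{\sigma+\kappa^2g^2}\cdot\frac{K^2}{1-\lambda^2+\lambda^2K^2}\cdot2^{-2R}. \tag{6}$$
Uniformly in $n$, every certainty-equivalent controller of rate $R$ has loss at least
$$(1-o(1))\Bigl(1+\frac{\kappa^2g^2}{\sigma}\Bigr)D_{\rm G}(R),$$
whatever its memory update.

*Proof.* See Appendix D.

For $a=1$, $g=1/2$ and $K=0.01$, the factor exceeds $13$. It diverges as $K\to0$. No improvement of the codebook can remove this loss.

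**Corollary 2 (Finite-memory Kalman filtering).** Let $g=0$. Put $v_0=K^2/(1-a^2)$, and let $D_0=F^2v_0/(1+a^2v_0)$ be the best memoryless loss. Then $D_{\rm G}$ is the inverse of
$$R_{\rm K}(D)=\frac12\log_2\frac{D_0}{D}+\frac12\log_2\frac{1-D/v_0}{\sigma+a^2D},\qquad 0<D<D_0. \tag{7}$$
Hence (7) is the exact curve for $R\ge R_0$. Moreover:

1. For each $K$ there is $a_0>0$ such that, if $a\le a_0$, then (7) is the exact curve at every $R>0$.
2. If $K=1-a$ and $a$ is close to $1$, then (7) is not optimal at some positive rate.

*Proof.* See Appendix D.

The first term of (7) follows from $nR\ge I(\xi_t;Z_t\mid Y_t)$. It is the Gaussian counterpart of the bound in [1]. By the Wyner–Ziv theorem, it is attained if $Z_t$ may be any function of the past, so no argument using only that relaxation can prove more. The second term is the price of updating the memory recursively. As $D\to0$, it tends to $\frac12\log_2\frac1{1-F^2}$, which is unbounded over slow filters.

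## 6 Conclusion

Above a finite rate, the many-copy memory–performance curve of scalar LQG control equals the value of a Gaussian optimization. Memory and action must be designed together to attain it. We have not computed the smallest valid threshold. The low-rate curve of slow systems, plants with vector states, and the exact curve for fixed $n$ remain open.

## Appendix A. Reduction to the Normal Form

Under any causal controller, the Kalman innovations are independent standard Gaussians. The error $S_t-\xi_t$ is independent of the history and has variance $K\kappa$. The filter's Riccati equation reads $K=a^2K\kappa+\operatorname{Var}W$, so $F^2\le a^2\kappa<1$. For filtering, set $U_t=A_t$. Then (1) and (2) follow by orthogonality.

For control, let $\Pi>0$ solve $\Pi=1+a^2r\Pi/(r+\Pi)$. Set $g=a\Pi/(r+\Pi)$ and $A_t=-gU_t$. Then $\lambda>0$, and $\Pi=1+rg^2+\lambda^2\Pi$ gives $\lambda<1$. Completing the square yields
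$$\mathbb E\bigl[|S_t|^2+r|A_t|^2+\Pi|S_{t+1}|^2-\Pi|S_t|^2\bigr]=nC_*+(r+\Pi)g^2\,\mathbb E|U_t-\xi_t|^2,$$
where $C_*$ does not depend on the controller. If either the cost or the loss is finite, the normalized discounted sums of $\mathbb E|S_t|^2$ are bounded. The telescoping terms then vanish as $\gamma\uparrow1$, which gives (2).

## Appendix B. Proof of Theorem 1

### B.1 Preliminaries

Fix a controller of rate $R$ with loss at most $\varepsilon$. The constants $c,C>0$ depend only on $(a,K,g)$, and $\varepsilon>0$ is taken below a threshold of the same kind. Information is measured in nats.

**Averages.** We condition on the seed throughout. Fix $\gamma_j\uparrow1$ and a free ultrafilter. For numbers $z_t$, which may depend on the seed, let $\operatorname{Av}z_t$ be the ultrafilter limit of
$$(1-\gamma_j)\sum_t\gamma_j^t\,\mathbb E_\Omega z_t .$$
On sequences for which these means of $|z_t|$ are bounded, $\operatorname{Av}$ is linear, monotone and shift invariant.

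For $\mathbb R^n$-valued processes, put
$$\langle Q,Q'\rangle=\operatorname{Av}\tfrac1n\mathbb E[Q_t\cdot Q'_t],\qquad \|Q\|^2=\langle Q,Q\rangle,\qquad Q^+_t=Q_{t+1}.$$
Then $\|Q^+\|=\|Q\|$. An entropy without a time index denotes $\operatorname{Av}\frac1nh$.

Since $X^+=\lambda\xi-g(U-\xi)$ and $\lambda<1$, the second moments of $X$ and $\xi$ have bounded means, and $\|\xi\|\le C$. This makes the averages below finite.

**Smoothness.** We have $\xi_t=\kappa X_t+KY_t$. Given $Z_t$, the observation $Y_t$ is $X_t$ plus independent standard noise. Differentiating Bayes' formula in the observation gives
$$\nabla_y\hat\xi_t=KI_n+\Sigma_t/\kappa,\qquad \Sigma_t=\operatorname{Cov}(\xi_t\mid\mathcal F_t). \tag{8}$$
For each memory value, $y\mapsto\hat\xi_t$ is therefore a smooth, strongly monotone bijection. Hence $h(\hat\xi_t)\ge\frac n2\ln(2\pi eK^2)$, and $(\hat\xi_t,L_t)$ has a density.

As $Z_{t+1}$ takes finitely many values, $\hat\xi_t$ has a density given $\mathcal G_t$. The witness thus exists, by Brenier's theorem and measurable selection of optimal couplings [17].

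**The look-ahead.** The vector $\zeta_t$ has law $\mathcal N_\sigma$, is independent of $\nu_{\le t}$, and satisfies $\zeta_t=\sigma\nu_{t+1}+F\zeta_{t+1}$. Put $\chi_t=\zeta_t-F\nu_t$. By (1),
$$L_t=Y_{t+1}+F\chi_{t+1},\qquad L_{t+1}=aY_{t+1}-gU_{t+1}+\chi_{t+1}.$$
Also, $\chi_{t+1}$ is uncorrelated with $\zeta_t$. Therefore:

> **(S)** $\mathcal H_{t+1}$ and $(\mathcal G_t,\chi_{t+1})$ determine each other, and $\chi_{t+1}$ is independent of $(\nu_{\le t},\zeta_t)$.

Note that $X_{t+1}$ and $\mathcal H_0,\dots,\mathcal H_t$ are functions of $(\nu_{\le t},\zeta_t)$.

**Lemma 1 (Rate).** We have $\langle\hat\xi,G\rangle>0$ and
$$R\ln2\ge h(\hat\xi)-\tfrac12\ln\bigl(2\pi e\langle\hat\xi,G\rangle^2\bigr)-\tfrac12\ln(1+\|X\|^2).$$

*Proof.* Let $\phi_t=I(X_{t+1};L_t\mid\mathcal F_t)=h(L_t\mid\mathcal F_t)-h(\zeta_t)$. Since $\hat\xi_t$ is a function of $\mathcal F_t$,
$$nR\ln2\ge I(Z_{t+1};\hat\xi_t,L_t)\ge h(\hat\xi_t)-h(\hat\xi_t\mid\mathcal G_t)-\bigl[I(\mathcal F_t;L_t)-I(Z_{t+1};L_t)\bigr].$$
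The bracket equals $I(X_{t+1};L_t\mid Z_{t+1})-\phi_t$. By (S),
$$I(X_{t+1};L_t\mid Z_{t+1})=I(X_{t+1};Y_{t+1},L_{t+1}\mid Z_{t+1})=I(X_{t+1};Y_{t+1}\mid Z_{t+1})+\phi_{t+1}.$$
The last step uses that $X_{t+2}$ is a function of $(X_{t+1},\mathcal F_{t+1})$. The $\phi$ terms cancel on averaging. The Gaussian capacity bound and Jensen's inequality give
$$R\ln2\ge h(\hat\xi)-h(\hat\xi\mid\mathcal G)-\tfrac12\ln(1+\|X\|^2).$$

Talagrand's inequality [18] states that $\mathcal W^2(\mathsf P,\mathcal N_{z^2})\le2z^2\,\mathrm{KL}(\mathsf P\,\|\,\mathcal N_{z^2})$ for every law $\mathsf P$ and every $z>0$. Apply it given $\mathcal G_t$, where $(\hat\xi_t,zG_t)$ is an optimal coupling. Expanding both sides and averaging gives
$$h(\hat\xi\mid\mathcal G)\le\tfrac12\ln(2\pi z^2)-\tfrac12+\langle\hat\xi,G\rangle/z .$$
The left side is finite, so $\langle\hat\xi,G\rangle>0$. Take $z=\langle\hat\xi,G\rangle$. ∎

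### B.2 Second Moments

Define
$$P=\|\xi-\hat\xi\|^2,\qquad s=\|\hat\xi\|^2,\qquad T=a\hat\xi-gU,\qquad \iota=L-T=a(\xi-\hat\xi)+\zeta .$$
Put $\omega=\|\iota\|^2=\sigma+a^2P$. Orthogonality gives
$$P+\|U-\hat\xi\|^2=\|U-\xi\|^2\le\varepsilon,\qquad \|X\|^2=\|T\|^2+a^2P,\qquad s+P=\|X\|^2+K^2. \tag{9}$$

We have $\mathbb E[\iota\mid\mathcal F]=0$. Any process $Q$ with $Q_t$ a function of $\mathcal H_t$ therefore has the orthogonal decomposition
$$Q=\mathbb E[Q\mid\mathcal F]+\frac{\langle Q,\iota\rangle}{\omega}\,\iota+Q^\perp .$$
Set
$$e=\xi-\mathbb E[\xi\mid\mathcal H],\qquad \bar X=\mathbb E[X^+\mid\mathcal G],\qquad N=\mathbb E[X^+\mid\mathcal H]-\bar X,$$
$$p=\mathbb E[\xi\mid\mathcal H]^\perp,\qquad q=\bar X^\perp,\qquad N^\circ=N-N^\perp=N-ap+q .$$
Since $\langle\xi,\iota\rangle=aP$,
$$\xi-\hat\xi=e+\frac{aP}{\omega}\iota+p,\qquad \|e\|^2=\frac{\sigma P}{\omega}-\|p\|^2. \tag{10}$$
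By (S),
$$e^+=\kappa(X^+-\bar X)=\kappa(ae+N). \tag{11}$$
The processes $e$ and $N$ are orthogonal, so $\|N\|^2=\sigma\|e\|^2/\kappa^2$. Thus
$$\|N^\circ\|^2=\theta^2-\frac{\sigma}{\kappa^2}\|p\|^2-\|ap-q\|^2,\qquad \theta:=\frac\sigma\kappa\sqrt{P/\omega}. \tag{12}$$
Using $\mathbb E[X^+\mid\mathcal H]=T+(a^2P/\omega)\iota+ap$, we also get
$$T-\bar T=\frac\omega\sigma(N^\circ-q),\qquad \bar T:=\frac\omega\sigma\bar X-\frac{a^2P}{\sigma}L . \tag{13}$$

The witness is orthogonal to $L$ and $\bar T$, which are functions of $\mathcal G$. Put
$$y=\langle T,G\rangle=\frac\omega\sigma\langle N^\circ-q,G\rangle,\qquad y_*=\frac\omega\sigma\theta=\frac{\sqrt{P\omega}}{\kappa}.$$
By (12), both are $O(\sqrt\varepsilon)$.

Next write $\lambda\hat\xi=\mu T+\Delta$ with $\langle\Delta,T\rangle=0$, and let $\delta=\|\Delta\|$. If $g=0$, then $\mu=1$ and $\Delta=0$, and all terms below involving $\delta$ or $\Gamma$ are omitted.

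Suppose $g>0$. Since $\lambda\hat\xi-T=g(U-\hat\xi)$, (9) gives $\|T\|\ge c$, $\mu=1+O(\sqrt\varepsilon)$ and $\delta=O(\sqrt\varepsilon)$. Let $\tilde T$ be the component of $T$ orthogonal to $L$. Then
$$\|\tilde T\|^{-2}=\|T\|^{-2}+\omega^{-1}\le C .$$
The process $\Delta$ is orthogonal to $T$ and $\iota$, hence to $\tilde T$. Define the unit vector $\Gamma$ by
$$G=\frac{y}{\|\tilde T\|^2}\tilde T+\sqrt{1-y^2/\|\tilde T\|^2}\ \Gamma .$$

In both cases, define
$$\psi(z)=\mu z+\delta\sqrt{1-z^2/\|\tilde T\|^2},\qquad \eta^2=\|p\|^2+\|q\|^2+\|N^\circ-\theta G\|^2+\|\Delta-\delta\Gamma\|^2 .$$
In identities between processes, $O(\eta)$ denotes a process of seminorm at most $C\eta$.

**Lemma 2 (Cost of departing).**
$$\lambda\langle\hat\xi,G\rangle\le\psi(y_*)-c\eta^2/\sqrt\varepsilon+C|\langle q,G\rangle| .$$

*Proof.* The definitions give
$$\lambda\langle\hat\xi,G\rangle=\psi(y)-\sqrt{1-y^2/\|\tilde T\|^2}\,\bigl(\delta-\langle\Delta,\Gamma\rangle\bigr),$$
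$$y_*-y=\frac\omega\sigma\bigl(\theta-\langle N^\circ,G\rangle+\langle q,G\rangle\bigr).$$
The differences $\delta-\langle\Delta,\Gamma\rangle$ and $\theta-\langle N^\circ,G\rangle$ are nonnegative. By (12), they satisfy
$$2\delta\bigl(\delta-\langle\Delta,\Gamma\rangle\bigr)=\|\Delta-\delta\Gamma\|^2,$$
$$2\theta\bigl(\theta-\langle N^\circ,G\rangle\bigr)=\|N^\circ-\theta G\|^2+\frac{\sigma}{\kappa^2}\|p\|^2+\|ap-q\|^2 .$$
Since $\delta,\theta=O(\sqrt\varepsilon)$, the two differences sum to at least $c\eta^2/\sqrt\varepsilon$. Finally, $\psi'=1+O(\sqrt\varepsilon)$ between $y$ and $y_*$. ∎

### B.3 The Benefit of Departing

**Lemma 3 (Errors are nearly Gaussian).**

(a) $N=\theta G+O(\eta)$ and $T=\bar T+y_*G+O(\eta)$.

(b) $e=\sqrt{\sigma P/\omega}\,\hat G+O(\eta)$, where $\hat G_t$ is standard Gaussian and independent of $\mathcal H_t$.

(c) The number $w\ge0$ defined by
$$w^2=\operatorname{Av}\tfrac1n\mathbb E\,\mathcal W^2\bigl(\operatorname{law}(\xi_t-\hat\xi_t\mid\mathcal F_t),\mathcal N_P\bigr)$$
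is at most $C\eta$.

*Proof.* Part (a) follows from (13) and the definition of $\eta$.

For (b), take an independent standard Gaussian $\hat G_0$ and set $\hat G_{t+1}=F\hat G_t+\sqrt\sigma\,G_t$. If $\hat G_t$ is standard and independent of $\mathcal H_t$, then $\hat G_t$, $G_t$ and $\mathcal G_t$ are mutually independent. By (S), $\hat G_{t+1}$ is then standard and independent of $\mathcal H_{t+1}$. By (11) and (a), the difference $Q=e-\sqrt{\sigma P/\omega}\,\hat G$ satisfies $Q^+=FQ+O(\eta)$. Hence $(1-F)\|Q\|\le C\eta$.

For (c), equation (10) gives
$$\xi-\hat\xi=\frac{a^2P}{\omega}(\xi-\hat\xi)+\frac{aP}{\omega}\zeta+\sqrt{\sigma P/\omega}\,\hat G+O(\eta).$$
Given $\mathcal F$, the second term is independent of the first. The third is independent of their sum, which is a multiple of $\iota$. So the right side rescales the conditional law by $a^2P/\omega$ and convolves it with a Gaussian. This operation fixes $\mathcal N_P$. Therefore $w\le(a^2P/\omega)w+C\eta$, and $1-a^2P/\omega=\sigma/\omega\ge c$. ∎

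**Lemma 4 (Nonlinear decoding).** $|\langle q,G\rangle|\le C\eta^2$.

*Proof.* At each time, draw $\xi'$ from the law of $\xi$ given $\mathcal F$, together with a standard Gaussian $G'$ optimally coupled to it. Do this conditionally independently of everything else given $\mathcal F$. Then $G'$ is independent of $\mathcal H$, and Lemma 3(c) gives $\xi'-\hat\xi=\sqrt P\,G'+O(\eta)$.

Draw an independent $\zeta'\sim\mathcal N_\sigma$, and set
$$\iota'=a(\xi'-\hat\xi)+\zeta',\qquad L'=T+\iota' .$$
Given $\mathcal F$, the vectors $L$ and $L'$ are independent copies. Let $q'$ be $q$ evaluated at $(\mathcal F,L')$ in place of $(\mathcal F,L)$.

The terms depending only on $\mathcal F$ cancel in $q-q'$, so this difference is a function of $(\mathcal G,L')$. Both $q'$ and $\iota'$ have mean zero given $\mathcal H$, and $\langle q',\iota'\rangle=\langle q,\iota\rangle=0$. Thus
$$\langle q-q',G\rangle=\langle q,G\rangle,\qquad \langle q-q',\iota'\rangle=0,\qquad \|q-q'\|\le2\eta. \tag{14}$$

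Let $Q=L'-\bar T$. By Lemma 3(a),
$$Q=y_*G+\iota'+O(\eta)=y_*G+a\sqrt P\,G'+\zeta'+\mathcal E,\qquad \|\mathcal E\|\le C\eta,$$
where $\zeta'$ is independent of $(\mathcal G,G,G',\mathcal E)$.

Compare the law of $(\mathcal G_t,G_t,Q_t)$ with the law obtained by deleting $\mathcal E_t$. Conditioning on $(\mathcal G,G,G',\mathcal E)$ and using data processing bounds their relative entropy by $\mathbb E|\mathcal E_t|^2/(2\sigma)$. Under the second law, $G_t$ given $(\mathcal G_t,Q_t)$ is Gaussian with variance at most $1$ and mean $\beta_0Q_t$, where $\beta_0=y_*/(y_*^2+\omega)$.

Relative entropy to such a Gaussian is at least half the squared distance between the means. The chain rule therefore gives
$$\mathbb E[G\mid\mathcal G,L']=\beta_0Q+O(\eta).$$
Pair this with $q-q'$ and use (14):
$$\langle q,G\rangle=\beta_0y_*\langle q,G\rangle+O(\eta^2).$$
Since $\beta_0y_*=O(\varepsilon)$, the claim follows. ∎

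**Lemma 5 (Entropy of the estimate).** $h(\hat\xi)\ge\frac12\ln(2\pi es)-C\eta^2$.

*Proof.* For a process $Q$ and $u\ge0$, define
$$w_u(Q)^2=\min_{z\ge0}\operatorname{Av}\tfrac1n\mathcal W^2\bigl(\operatorname{law}(Q_t)*\mathcal N_u,\ \mathcal N_z\bigr).$$
The quantity $w_u(Q)$ is nonincreasing in $u$ and $1$-Lipschitz in $Q$. It satisfies $w_{k^2u}(kQ)=|k|\,w_u(Q)$. Adding independent $\mathcal N_{u'}$ noise to $Q$ has the same effect as adding $u'$ to $u$.

We write $[Q,Q',\dots]$ for a linear combination whose coefficients are constants of size $O(\sqrt\varepsilon)$.

*Step 1: the smoothed prediction is nearly Gaussian.* The definition of $\Gamma$, equations (10), (11) and (13), and Lemma 3 give
$$\lambda\hat\xi=T+[T,L,G]+O(\eta),\qquad \xi=\hat\xi+[T,L,\hat G]+O(\eta),$$
$$T=\bar X+[\bar X,L,G]+O(\eta),\qquad X^+=\bar X+[G,\hat G]+O(\eta).$$
Substituting these and $L=X^++\zeta$, we obtain
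$$\lambda\xi+[\zeta]=\mu_1\bar X+[G,\hat G]+O(\eta),\qquad \mu_1=1+O(\sqrt\varepsilon).$$
Here $\zeta$ is independent of $\xi$, and $(G,\hat G)$ is independent of $\bar X$. So, for some $u=O(\varepsilon)$,
$$\mu_1w_u(\bar X)\le\lambda w_0(\xi)+C\eta .$$
On the other hand, $\xi^+=X^++K\nu^+$ and $u\le K^2$ give
$$w_0(\xi)=w_{K^2}(X^+)\le w_u(\bar X)+C\eta .$$
Since $\mu_1-\lambda\ge c$, we conclude that $w_u(\bar X)\le C\eta$.

*Step 2: the next estimate is nearly affine in the new innovation.* Solving (10) for $\hat\xi$, shifting, and using (11) gives
$$\hat\xi^+=X^++K\nu^+-\frac{\omega\kappa}{\sigma}(X^+-\bar X)-\frac{aP}{\sigma}\zeta^++O(\eta).$$
Let
$$c_0=\langle\bar X,\iota\rangle/\omega=\langle\bar X-T,\iota\rangle/\omega=O(\sqrt\varepsilon).$$
At time $t$, the process $\bar X-q-c_0\zeta=\mathbb E[\bar X\mid\mathcal F]+c_0a(\xi-\hat\xi)$ is a function of $\nu_{\le t}$. The same is therefore true of
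$$J=X^+-\frac{\omega\kappa}{\sigma}\bigl(X^+-\bar X+q+c_0\zeta\bigr).$$

Up to $O(\eta)$, the difference $\hat\xi^+-J$ is a linear combination of $\nu^+$ and $\zeta^+$. Conditioning on $\nu_{\le t+1}$ removes $\zeta^+$. Since $\nu=(Y-\xi)/\kappa$, we have $\langle\hat\xi,\nu\rangle=K+P/\kappa=:b$. Pairing with $\nu^+$ identifies the remaining coefficient up to $C\eta$, so
$$\hat\xi^+=J+b\nu^++O(\eta). \tag{15}$$
Moreover, $J+[\zeta]=\bar X+[G,\hat G]+O(\eta)$, and $\zeta$ is independent of $J$. Step 1 thus gives $w_{b^2/2}(J)\le C\eta$ for small $\varepsilon$.

*Step 3: from transport distance to entropy.* Split $b\nu^+=\nu'+\nu''$ into independent $\mathcal N_{b^2/2}$ parts, independent of the past. By Step 2, there are $z\ge0$ and $J^*_t\sim\mathcal N_z$ with $J+\nu'=J^*+O(\eta)$. Choose this coupling independently of $\nu''$.

Condition on $(\nu_{\le t},\nu'_t,J^*_t)$ and write $\hat\xi_{t+1}=J^*_t+\Psi(\nu''_t)$. By (15), $\Psi(\nu'')=\nu''+O(\eta)$. By (8), $\Psi$ is injective, and its Jacobian has eigenvalues $1+z_i$, where
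$$z_i=\frac{\Sigma^{(i)}-P}{\kappa b}\ge-\frac12$$
and the $\Sigma^{(i)}$ are the eigenvalues of $\Sigma_{t+1}$.

Convexity of relative entropy, change of variables and Gaussian integration by parts give
$$\mathrm{KL}\bigl(\hat\xi_{t+1}\,\|\,\mathcal N_{z+b^2/2}\bigr)\le\frac{\mathbb E|\Psi(\nu''_t)-\nu''_t|^2}{b^2}+\mathbb E\sum_i\bigl(z_i-\ln(1+z_i)\bigr).$$
Using $P\le1$, and treating $\Sigma^{(i)}\le4$ and $\Sigma^{(i)}>4$ separately,
$$z_i-\ln(1+z_i)\le\min\{z_i^2,|z_i|\}\le C\bigl(\sqrt{\Sigma^{(i)}}-\sqrt P\bigr)^2 .$$
The triangle inequality in each eigendirection bounds $\sum_i(\sqrt{\Sigma^{(i)}}-\sqrt P)^2$ by the squared transport distance in Lemma 3(c). The average relative entropy per coordinate is therefore at most $C\eta^2$.

The average cross-entropy of $\hat\xi$ against any centered isotropic Gaussian is at least $\frac12\ln(2\pi es)$. Subtracting the relative entropy proves the lemma. ∎

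### B.4 The Dominating Design

By Lemmas 1, 2 and 4, for small $\varepsilon$,
$$0<\lambda\langle\hat\xi,G\rangle\le\psi(y_*)-c\eta^2/\sqrt\varepsilon .$$
Since $\psi(y_*)=O(\sqrt\varepsilon)$, taking logarithms gives
$$\ln\bigl(\lambda\langle\hat\xi,G\rangle\bigr)\le\ln\psi(y_*)-c\eta^2/\varepsilon .$$
Insert this and Lemma 5 into Lemma 1. The total coefficient of $\eta^2$ is $c/\varepsilon-C$, which is nonnegative for small $\varepsilon$. Hence
$$R\ge\frac12\log_2\frac{\lambda^2s}{\psi(y_*)^2\,(1+\|X\|^2)}. \tag{16}$$

**Remark 1.** If $g=0$ and $a\le1/2$, no step so far uses a lower bound on $a$ or $\|T\|$. Also, $\sigma$, $1-F$ and $1-\lambda$ are at least $1/2$. In that case, (16) holds below a loss threshold that depends only on $K$.

It remains to recognize the right side of (16) as the rate of a design. Put
$$\rho=\frac{P}{\kappa^2-P},\qquad \tau=\rho-a^2P=\rho\omega,\qquad \lambda\sqrt d=\mu\sqrt\tau+\delta\sqrt{1-\tau/\|T\|^2}.$$
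Then $P=\kappa^2\rho/(1+\rho)$. For small $\varepsilon$, we have $\tau<\|T\|^2$ and $d<s$. Direct substitution gives
$$y_*^2=\frac{\tau}{1+\rho},\qquad 1-y_*^2\Bigl(\frac1{\|T\|^2}+\frac1\omega\Bigr)=\frac{1-\tau/\|T\|^2}{1+\rho}.$$
Therefore $\psi(y_*)^2=\lambda^2d/(1+\rho)$, and in particular $d>0$.

If $g=0$, replace $U$ by $\hat\xi$, which can only lower the loss. In either case, embed the span of $\hat\xi$ and $U$ isometrically in a Euclidean plane. Choose a unit vector $E$ in that plane with
$$\langle T,E\rangle=\sqrt\tau,\qquad \langle\Delta,E\rangle=\delta\sqrt{1-\tau/\|T\|^2}.$$
Then $\langle\hat\xi,E\rangle=\sqrt d$. The vector $V=\hat\xi-\sqrt d\,E$ is orthogonal to $E$ and has squared norm $v=s-d>0$.

Define $k_1,k_2$ by $U-\hat\xi=k_1V+k_2\sqrt d\,E$. Then $T=\alpha V+\beta\sqrt d\,E$, so $\beta^2d=\tau$. By (9), $\|X\|^2=\alpha^2v+\rho$ and both equations in (3) hold.

This design has loss $P+\|U-\hat\xi\|^2$, which is at most the controller's loss. Its rate (4) is the right side of (16). This proves Theorem 1. ∎

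## Appendix C. Proof of Theorem 2

Fix a design of rate at most $R$.

**The ideal loop.** First run the cycle of Section 4 on one coordinate, passing $V_t$ to the next step without error. This is a linear Gaussian system with state $(M_t,X_t-M_t)$.

Suppose the state has covariance $\operatorname{diag}(\alpha^2v,\rho)$. Since $b=(K+\rho)/(1+\rho)$, the variable $\tilde\xi_t$ is the regression of $\xi_t$ on $(M_t,Y_t)$. Its error variance is $P$, and its variance is $s$ by (3). Thus $V_t$, $\tilde\xi_t-V_t$ and $\xi_t-\tilde\xi_t$ are independent, with variances $v$, $d$ and $P$.

By (3) and (5), the covariance is stationary. The stationary stage loss is the design's loss, and the stationary value of
$$r_t=h(V_t\mid Y_{t+1})-h(V_t\mid\tilde\xi_t),$$
measured in bits, is (4).

The system is also stable. Suppose $z_1M_t+z_2(X_t-M_t)$ is a mode with eigenvalue $\vartheta$, where $|\vartheta|\ge1$. Stationarity forces both noise inputs to this mode to vanish. For the recompression noise, this means $z_1\alpha=z_2\beta$, so the next value of the mode is
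$$z_2\bigl[(\beta-a)\tilde\xi_t+aKY_t+FX_t\bigr].$$
For $\nu_t$, it means that the total coefficient of $Y_t$ vanishes. Comparing coefficients of $X_t$ gives $\vartheta z_2=Fz_2$. Hence $z_2=0$, and then $z_1=0$.

Consequently, if $M_0=0$, the stage loss and $r_t$ converge to their design values, uniformly over bounded initial variances of $X$.

**Finite memory.** We use the conditional Poisson matching lemma [19] in the following form. Let $\mathsf p(u\mid x)$ and $\mathsf q(u\mid y)$ be conditional densities for a common base measure. There are a Poisson process $\Omega$ and maps $\mathrm{enc},\mathrm{dec}$ with two properties.

- If $\mathsf X$ is independent of $\Omega$, then $\mathsf U=\mathrm{enc}(\mathsf X,\Omega)$ has conditional density $\mathsf p(\cdot\mid\mathsf X)$.
- If, in addition, $\mathsf Y$ is independent of $\Omega$ given $(\mathsf X,\mathsf U)$, then
$$\mathbb P\bigl(\mathrm{dec}(\mathsf Y,\Omega)\ne\mathsf U\bigr)\le\mathbb E\min\Bigl\{1,\frac{\mathsf p(\mathsf U\mid\mathsf X)}{\mathsf q(\mathsf U\mid\mathsf Y)}\Bigr\}.$$

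Fix $\epsilon>0$. Consider a group of $m$ plants for $\ell$ steps, starting from $M=0$ and an isotropic Gaussian $X$ of known, bounded variance. At each step, use a fresh Poisson process with
$$\mathsf X=\tilde\xi_t,\qquad \mathsf U=(V_t,Z_{t+1}),\qquad \mathsf Y=(Y_{t+1},Z_{t+1}).$$
Under $\mathsf p$, the codeword follows the recompression kernel, and the index is uniform on $\lceil2^{m(\max\{r_t,0\}+\epsilon)}\rceil$ values. Under $\mathsf q$, the codeword follows its ideal-loop law given $Y_{t+1}$, and the index equals the stored one.

In the ideal loop, the logarithm of the ratio of codeword densities is a sum of $m$ independent terms with mean $r_t$ and bounded variance. By Chebyshev's inequality, the probability of a decoding error tends to zero as $m\to\infty$.

Replace any decoded word of norm above $C\sqrt m$ by zero, with $C$ large enough that this has vanishing probability in the ideal loop. The real and ideal loops then agree for all $\ell$ steps with probability $1-o(1)$. The recompression noise is exactly Gaussian even after an error, so all signals have fourth moments $O(m^2)$. By Cauchy–Schwarz, the two expected losses per plant differ by $o(1)$, uniformly in the starting variance.

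**The infinite horizon.** After every $\ell$ steps, insert one memoryless step and reset $M=0$.

- If $g>0$, use $U_t=aY_t/g$. This gives $X_{t+1}=-F\nu_t$, whatever happened before.
- If $g=0$, use $U_t=0$. The process $X$ is Gaussian with bounded variance under every controller.

Each period therefore starts as required, with a law that does not depend on earlier codebooks. In each period, fix Poisson processes whose conditional expected loss is no larger than the mean. The controller is now deterministic.

Run $\ell+1$ equal groups in staggered phases. At each time there is one group in each phase, so the memory per plant is the average over phases. For large $\ell$ and then large $m$, this is at most $R+2\epsilon$ bits, and the loss is within $\epsilon$ of the design's loss.

Finally, apply this scheme to a fraction $R/(R+3\epsilon)$ of the plants, rounded down to equal groups. Control the others by the memoryless rule, which has finite loss. The total rate is at most $R$. Let $n\to\infty$, then $\epsilon\to0$, and take the infimum over designs. ∎

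## Appendix D. Proofs of the Corollaries

**Proof of Corollary 1.** Put
$$v_\infty=\frac{K^2}{1-\lambda^2},\qquad v_1=\frac{v_\infty}{1+\lambda^2v_\infty}=\frac{K^2}{1-\lambda^2+\lambda^2K^2}.$$
Consider designs whose loss tends to zero. Then $P$, $\rho$, $\beta^2d$, $k_1^2v$ and $k_2^2d$ tend to zero. Since $\lambda=\beta+gk_2$, so does $d$.

We also have $|\alpha|\sqrt v=\lambda\sqrt v+o(1)$. So (3) gives $v\to v_\infty$ and $P=(1+o(1))\kappa^2\beta^2d/\sigma$. Therefore
$$\text{rate}=\tfrac12\log_2(v_1/d)+o(1),\qquad \text{loss}=(1+o(1))\,d\Bigl[\frac{\kappa^2}{\sigma}(\lambda-gk_2)^2+k_2^2\Bigr].$$
The bracket has minimum $\kappa^2\lambda^2/(\sigma+\kappa^2g^2)$, attained at $k_2=\kappa^2\lambda g/(\sigma+\kappa^2g^2)$.

Conversely, take this $k_2$ and $k_1=0$. For every small $d$, (3) has a solution that depends continuously on $d$ and has loss $O(d)$. This proves (6).

For a certainty-equivalent controller, $T=\lambda\hat\xi$, so $\psi(y_*)=y_*$. If its loss is small, (16) gives
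$$P\ge\frac{\kappa^2\lambda^2s}{\omega(1+\|X\|^2)}\,2^{-2R}.$$
As $P\to0$, (9) gives $s\to v_\infty$ and $\|X\|^2\to\lambda^2v_\infty$, while $\omega\to\sigma$. The loss is at least $P$, hence at least $(1-o(1))\kappa^2\lambda^2v_12^{-2R}/\sigma$. Comparing with (6) completes the proof. ∎

**Proof of Corollary 2.** When $g=0$, the gains $k_1,k_2$ affect only the loss, so we set them to zero. For loss $P=D$, (3) gives
$$\rho=\frac{D}{\kappa^2-D},\qquad d=\frac{\rho(\sigma+a^2D)}{a^2},\qquad v=v_0-D-d .$$
The variance $v$ decreases in $D$ and vanishes at $D_0$. Substitution in (4) gives (7), which decreases from $\infty$ to $0$ on $(0,D_0)$.

For part 1, we have $s=v_0-P$ and $\|X\|^2=a^2v_0$, so (16) reads $R\ge R_{\rm K}(P)$. By Remark 1, this holds for $a\le1/2$ below a loss threshold depending only on $K$. As $a\to0$, $D_0$ falls below that threshold. Every controller with loss $D<D_0$ then satisfies $R\ge R_{\rm K}(P)\ge R_{\rm K}(D)$. Theorem 2 gives the matching upper bound.

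For part 2, let $K=1-a$ and $a\uparrow1$. Then $D_0/v_0\to1$, and both $\sigma$ and $D_0$ are of order $1-a$. For fixed $x\in(0,1)$,
$$R_{\rm K}(xD_0)=\tfrac12\log_2\frac1{1-a}+O(1).$$
Filter half of the plants with loss $D_0/2$, using Theorem 2, and filter the rest without memory. This attains loss $3D_0/4$ at rate $\frac12R_{\rm K}(D_0/2)$. For $a$ close to $1$, that rate is strictly below $R_{\rm K}(3D_0/4)$. ∎
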